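# How short can a FracMinHash confidence interval be? A sharp factor of √2 for exact k-mer matches under the simple mutation model

Claude

*Autonomous unpublished manuscript*

**Abstract.** FracMinHash sketches are widely used to estimate the mutation rate between two genomes, and Rahman Hera, Pierce-Ward and Koslicki derived a confidence interval for this rate. Their interval samples $k$-mers at random and uses only the fraction that are shared. We ask how much precision this gives up. We work in their simple mutation model without spurious matches, and treat hash values as random labels.

We compare their interval with every method that uses one of two richer kinds of data. The first is the positions and match outcomes of *any* set of $k$-mers of the same expected size, chosen independently of the mutations. The second is both FracMinHash sketches in full, with the position of every hash value. For every $k$, mutation rate and scale factor, and every sequence with $L\ge 4k^2$ $k$-mers, the Fisher information in either kind of data is at most twice the reciprocal of the containment estimator's asymptotic variance. As $L\to\infty$ with the other parameters fixed, no valid confidence interval computed from either kind is shorter by more than a factor of $\sqrt2$. This constant is sharp. The proof rests on an inequality that bounds the Fisher information of a seeding scheme in terms of its conservation at smaller evolutionary distances.

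## 1 Introduction

Sketching makes it possible to compare very many genomes without aligning them. Mash [14] converts the Jaccard index of two MinHash sketches into a mutation rate. FracMinHash [10] keeps every $k$-mer whose hash value falls below a threshold, which also lets it estimate the containment of one $k$-mer set in another.

Blanca et al. [4] worked out the statistics of $k$-mers under independent substitutions. Building on this, Rahman Hera, Pierce-Ward and Koslicki [16] turned the FracMinHash containment index into a confidence interval for the mutation rate, and hence for average nucleotide identity. Later work has produced estimators that allow for repeats [21], indels [17] and sequencing errors [18].

These results describe particular estimators and leave open whether a much shorter interval is available. There are three reasons to suspect that one is. First, randomly chosen $k$-mers overlap wastefully, and schemes such as syncmers [8,19] spread them more evenly. Second, the containment index ignores where the shared $k$-mers lie, although tools such as skani [20] keep these positions. Third, it ignores the hash values that occur only in the mutated sequence.

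Without sketching, the problem is a lattice version of estimating the intensity of a one-dimensional Boolean model, for which both likelihood and moment estimators have been studied [9,15]. We know of no bound, in that literature or for sketches, that limits the possible gain by a constant uniformly in $k$, the mutation rate and the sampling density.

In this paper, we find the best such constant under the assumptions of [16]. We first bound the Fisher information of any collection of exactly matched seeds by an integral of its *conservation*, the measure of seed quality introduced by Edgar [8] and analyzed by Shaw and Yu [19]. We then show that the product of conservation and the rate of growth of the containment estimator's variance is at most two. This gives a finite-sample factor of two in information, and an asymptotic factor of $\sqrt2$ in interval length.

Each of the three improvements above can, on its own, come arbitrarily close to halving the variance. Yet combining positions with either of the other two never does more than halve it. Finally, we show that spaced seeds can gain an unbounded factor. Among all seeds of weight $k$, however, FracMinHash with one suitable spaced seed is again within a factor of two in information.

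**A note on methods.** Perturbing a jump process by a change of time is a known device; see Carlen and Pardoux [6]. Lemma 3 uses the "new better than used" argument of reliability theory [2]. Its factor of two is analogous to the one between hitting probabilities and second-moment bounds for Markov chains [3]. The example in Section 5.2 rests on the usual Poisson clumping of long runs [1].

## 2 The FracMinHash interval and its competitors

### 2.1 Definitions and preliminaries

Let $S$ be a sequence with $n=L+k-1$ sites. Its $i$th $k$-mer occupies the span $K_i=\{i,\dots,i+k-1\}$, for $1\le i\le L$. In the *simple mutation model*, each site is substituted independently with probability $p\in(0,1)$, giving a sequence $S'$. Let $Y_i=1$ if $K_i$ contains no mutated site, and $Y_i=0$ otherwise. We write

$$\mu=-\ln(1-p),\qquad \theta=\mathrm E[Y_i]=e^{-k\mu},$$

and call $\mu$ the *distance*.

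As in [4,16], we assume that there are no spurious matches. That is, neither sequence repeats a $k$-mer, and they share a $k$-mer only at an unmutated span. The model is then a model of the indicators $Y_i$, and limits as $L\to\infty$ are taken in that model.

Let $A$ and $B$ be the $k$-mer sets of $S$ and $S'$. We represent a perfect hash function by independent uniform variables $U_i,U_i'$ on $[0,1]$. The $i$th $k$-mer of $S$ has hash value $U_i$. That of $S'$ has hash value $U_i$ if $Y_i=1$, and $U_i'$ otherwise. A FracMinHash sketch with scale factor $0<s\le1$ keeps the values that are at most $s$.

Put $H_i=\mathbb 1\{U_i\le s\}$ and $H_i'=\mathbb 1\{U_i'\le s\}$. The fractional containment index of [16] is

$$C_{\rm frac}=\frac{\sum_iH_iY_i}{\big(1-(1-s)^L\big)\sum_iH_i},$$

taken to be zero when the sketch of $A$ is empty.

### 2.2 Length of the FracMinHash interval

The estimator $-\frac1k\ln C_{\rm frac}$ of $\mu$ has asymptotic variance

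$$V(\mu)=\frac1{k^2L}\left[\frac{e^{k\mu}-1}{s}+2\sum_{j=1}^{k-1}\big(e^{j\mu}-1\big)\right].\tag{1}$$

This is the leading term of [16, Theorem 6], divided by $(d\theta/d\mu)^2=k^2\theta^2$.

Fix $k$, $s$, a rate $p_0$ with distance $\mu_0$, and $0<\alpha<1$. Let $z_\alpha=\Phi^{-1}(1-\alpha/2)$ and

$$\ell_L=2z_\alpha(1-p_0)\sqrt{V(\mu_0)}.$$

We say that a sequence of random intervals is *valid at $p_0$ with relative length $\rho$* if two conditions hold under every sequence of true rates $p_L=p_0+O(L^{-1/2})$:

- the interval contains $p_L$ with probability at least $1-\alpha-o(1)$;
- its length is at most $(\rho+o_P(1))\,\ell_L$.

Coverage at nearby rates is required in order to exclude procedures that simply guess $p_0$. The next lemma restates the result of [16] in these terms.

**Lemma 1.** *The FracMinHash interval of [16, Theorem 8] is valid at every $p_0$ with relative length $1$.*

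*Proof.* See Appendix A.1.

### 2.3 Two richer kinds of data

A competing method may use either of the following observations, in any way it likes.

**Selected $k$-mers.** A set $I\subseteq\{1,\dots,L\}$, possibly random, is chosen independently of the mutations, with $\mathrm E|I|\le sL$. We observe $I$ and $(Y_i)_{i\in I}$. The rule for choosing $I$ may depend on all of $S$ and may be tailored to $p_0$. This covers any hash function, minimizers and syncmers, with each chosen $k$-mer looked up in the whole of $B$.

**Positioned sketches.** We observe both FracMinHash sketches, with each hash value labeled by the position of its $k$-mer. This covers the Jaccard index and every other function of the two sketches.

For either observation, the Fisher information about $\mu$ is

$$J(\mu)=\sup_T\frac{\big(\frac{d}{d\mu}\mathrm E_\mu T\big)^2}{\operatorname{Var}_\mu T},\tag{2}$$

where $T$ ranges over bounded statistics with positive variance. The product $J(\mu)V(\mu)$ measures what the containment estimator loses. It is the same whether the parameter is $\mu$ or $p$.

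## 3 Fisher information under the simple mutation model

### 3.1 Conservation bounds information

We begin with a more general setting. A *seed* is any nonempty set of sites, and it *survives* if none of them is mutated. Let $R$ be auxiliary randomness, independent of the mutations, that determines a family of seeds. Suppose that the observation is a function of $R$ and of which seeds survive.

Both observations of Section 2.3 have this form. For positioned sketches, take $R=(U_i,U_i')_{i\le L}$ and use the seeds $K_i$ with $\min(U_i,U_i')\le s$.

Let $\Gamma(\nu)$ be the union of the seeds that survive at distance $\nu$, and put

$$a(\nu)=\mathrm E|\Gamma(\nu)|.$$

For $k$-mers, $a(\nu)/n$ is the expected conservation of [8,19].

**Theorem 1.** *For every family of seeds as above, and every continuous $w\ge0$ on $[0,\mu]$ with $\int_0^\mu w=1$,*

$$J(\mu)\le\int_0^\mu w(\nu)^2a(\nu)\,d\nu.\tag{3}$$

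*In particular, unless the family is almost surely empty,*

$$\frac1{J(\mu)}\ge\int_0^\mu\frac{d\nu}{a(\nu)}.\tag{4}$$

*Proof.* See Appendix A.2.

To interpret (4), let the mutations accumulate over time. At time $\nu$, only a mutation in $\Gamma(\nu)$ can leave a trace. The length of the next time step is therefore measured with about $a(\nu)$ sites, and the errors of successive steps add up. For a fixed family of disjoint seeds of equal size, (4) is an equality.

### 3.2 The factor of two

**Theorem 2.** *Let $k\ge1$, $0<s\le1$ and $L\ge4k^2$. For selected $k$-mers and for positioned sketches,*

$$a(\nu)\,V'(\nu)\le2\qquad\text{for all }\nu\ge0.\tag{5}$$

*Consequently, $J(\mu)V(\mu)\le2$ for all $\mu>0$.*

*Proof.* See Appendix A.3.

The condition on $L$ is mild: for $k=31$ it asks for 3,844 $k$-mers.

### 3.3 Hypothesis tests and confidence intervals

Fisher information limits the variance of unbiased estimators. To treat arbitrary intervals with the sharp constant, we bound the power of every test between two nearby rates. Let $P_\mu$ be the law of the observation, and let $d_{\rm TV}$ denote total variation distance.

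**Theorem 3.** *Fix $k$, $s$, $\mu_0>0$ and $h>0$. For each $L$, take either observation of Section 2.3, with any selection rule. If $\mu_L\to\mu_0$ and $\delta=h\sqrt{V(\mu_0)}$, then*

$$\limsup_{L\to\infty}\,d_{\rm TV}\big(P_{\mu_L},P_{\mu_L+\delta}\big)\le2\Phi\big(h/\sqrt2\big)-1.$$

*Proof.* See Appendix A.4.

**Theorem 4.** *Fix $k$, $s$, $p_0$ and $\alpha$. If intervals computed from selected $k$-mers or from positioned sketches are valid at $p_0$ with relative length $\rho$, then $\rho\ge1/\sqrt2$.*

*Proof.* See Appendix A.4.

Thus no such method removes more than 29.3% of the asymptotic length of the FracMinHash interval. For selected $k$-mers at low density, the possible gain is smaller still. In that case (5) also holds with $1+s(k-1)$ in place of $2$, and the same proof gives $\rho\ge(1+s(k-1))^{-1/2}$. At $k=31$ and $s=1/1000$, this allows a reduction of less than 1.5%.

## 4 Changing the seed: spaced k-mers

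Theorem 2 compares methods that use contiguous $k$-mers. Spaced seeds are known to reduce the variance of distance estimates [13], and Golomb rulers are a known way to minimize their overlaps [12]. We now show that this construction is within a factor of two of every family of seeds of the same weight and expected size.

Let $Q\subseteq\{0,\dots,\lambda-1\}$ be a Golomb ruler with $k$ marks, meaning that its positive differences are all distinct. On a sequence with $n=L+\lambda-1$ sites, apply FracMinHash to the $L$ spaced words at $i+Q$, again without spurious matches. The containment estimator of $\mu$ then has asymptotic variance

$$V_Q(\mu)=\frac1{k^2L}\left[\frac{e^{k\mu}-1}{s}+k(k-1)(e^\mu-1)\right].\tag{6}$$

**Theorem 5.** *Let $L\ge(k-1)(\lambda-1)$. Consider any family of $k$-element subsets of the $n$ sites, chosen independently of the mutations, with expected size at most $sL$. The Fisher information in its survival pattern satisfies $J(\mu)V_Q(\mu)\le2$ for all $\mu>0$. No smaller constant holds for all parameters.*

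*Proof.* See Appendix A.5.

For fixed $p$ and $s$, (1) and (6) give $V/V_Q\to1+2s(1-p)/p$ as $k\to\infty$. This is unbounded as $p\to0$, so the restriction to contiguous $k$-mers in Theorem 2 is necessary.

## 5 Examples: three ways to approach the bound

We give one estimator for each improvement listed in the introduction. Their asymptotic variances for $\mu$ are denoted $V_1$, $V_2$ and $V_3$. In each example, $L\to\infty$ before any other limit is taken.

### 5.1 Even spacing can nearly halve the variance

Let $s=1/k$, select every $k$th $k$-mer, and estimate $\theta$ by the fraction that survive. Then

$$\lim_{p\to0}\frac{V}{V_1}=2-\frac1k.\tag{7}$$

### 5.2 Positions can nearly halve the variance at every scale factor

Keep the FracMinHash sketch, with any $s$. Count a shared $k$-mer only when it overlaps no earlier shared $k$-mer of the sketch, and estimate $\mu$ from this count. For $s=1$, this counts the "oceans" of [4]. Then

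$$\lim_{k\to\infty}\frac{V}{V_2}=\frac{p+2s(1-p)}{p+s(1-p)}.\tag{8}$$

### 5.3 Unshared hash values can nearly halve the variance

Estimate $\theta$ by twice the number of shared hash values, divided by the sum of the two sketch sizes. This is the transformation of the Jaccard index used in [14]. Then

$$\lim_{s\to0}\frac{V}{V_3}=\frac2{2-\theta}.\tag{9}$$

The right side of (7) tends to $2$ as $k\to\infty$. The right sides of (8) and (9) tend to $2$ as $p\to0$.

**Theorem 6.** *The limits (7)–(9) hold. For every $\varepsilon>0$, each of the three estimators therefore gives, for suitable $k$, $s$ and $p_0$, a valid interval with relative length at most $1/\sqrt2+\varepsilon$. For these parameters, $\liminf_{L\to\infty}J(\mu_0)V(\mu_0)\ge2-\varepsilon$. In the second example, $s$ may be prescribed in advance.*

*Proof.* See Appendix A.6.

## 6 Conclusions

Under the simple mutation model, random sampling followed by counting is close to the best use of exact $k$-mer matches. At a given $k$ and sketch size, no selection rule and no use of positions shortens the asymptotic confidence interval by more than a factor of $\sqrt2$. The same holds for any use of the two FracMinHash sketches.

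The bounds also indicate where larger gains would have to come from. They do not cover inexact matching of the underlying $k$-mers, selection that adapts to $S'$, or the unshared $k$-mers of $S'$ under a rule other than FracMinHash. Nor do they cover repeats and indels, where positions may reduce bias as well as variance.

## A Appendix

We use the following central limit theorem (CLT) from [7]. Suppose $X_1,\dots,X_N$ are $m$-dependent and centered, and their sum has variance $1$. Then the distribution function of the sum is uniformly within $c_m\sum_i\mathrm E|X_i|^3$ of $\Phi$, where $c_m$ depends only on $m$. In particular, for fixed $m$, a sum of $O(L)$ uniformly bounded $m$-dependent variables with variance of order $L$ is asymptotically normal.

### A.1 Proof of Lemma 1

Up to an exponentially small correction,

$$C_{\rm frac}-\theta=\frac{\sum_iH_i(Y_i-\theta)}{\sum_iH_i}.$$

The denominator is $sL(1+o_P(1))$. The terms of the numerator are centered and $(k-1)$-dependent. Each has variance $s\theta(1-\theta)$, and their covariance at lag $0<d<k$ is $s^2\theta^2(e^{(k-d)\mu}-1)$. By the CLT,

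$$\frac{C_{\rm frac}-\theta}{k\theta\sqrt{V}}\Rightarrow N(0,1)$$

along every sequence $p_L\to p_0$. The delta method gives (1).

The interval of [16] is spanned by the rates $p$ that satisfy $|C_{\rm frac}-(1-p)^k|\le z_\alpha\sigma_L(p)$. Here, with $N_{\rm mut}=\sum_i(1-Y_i)$,

$$\sigma_L^2(p)=\frac{(1-s)\,\mathrm E[N_{\rm mut}(L-N_{\rm mut})]}{sL^3\big(1-(1-s)^L\big)^2}+\frac{\operatorname{Var}N_{\rm mut}}{L^2}=k^2\theta^2V(\mu)+O(L^{-2}),$$

uniformly in $p$. This proves the coverage condition.

Since $\sigma_L=O(L^{-1/2})$ uniformly, both endpoints converge in probability to $p_0$. Their values of $\theta$ therefore differ by at most $(2z_\alpha+o_P(1))\,ke^{-k\mu_0}\sqrt{V(\mu_0)}$. As $|d\theta/dp|=k\theta/(1-p)$, the length is at most $(1+o_P(1))\ell_L$. ∎

### A.2 Proof of Theorem 1

Give each site $t$ an independent exponential clock $\tau_t$ of rate $1$. Declare $t$ mutated at distance $\nu$ when $\tau_t\le\nu$. Condition on $R$, and let $X(\nu)$ be the set of seeds that survive at distance $\nu$.

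Every site of $\Gamma(\nu)$ is still unmutated. When its clock rings, exactly the surviving seeds that contain it are removed, and there is at least one such seed. A ring outside $\Gamma(\nu)$ changes nothing. Hence $X$ is a time-homogeneous Markov chain with total jump rate $|\Gamma(\nu)|$, and it makes at most $n$ jumps.

Take $\delta$ with $1+\delta w>0$ on $[0,\mu]$, and define

$$X^\delta(\nu)=X\Big(\nu+\delta\int_0^\nu w\Big),\qquad0\le\nu\le\mu.$$

Then $X^\delta(\mu)=X(\mu+\delta)$, and each transition rate of $X^\delta$ is that of $X$ multiplied by $1+\delta w(\nu)$.

The density of a path is the product of the rates of its jumps, times the exponential of minus the integrated total rate. So the likelihood ratio of $X^\delta$ to $X$, at a path with jump times $\nu_1,\nu_2,\dots$ in $[0,\mu]$, is

$$\Lambda_\delta=\prod_j\big(1+\delta w(\nu_j)\big)\,\exp\Big(-\delta\int_0^\mu w(\nu)|\Gamma(\nu)|\,d\nu\Big).\tag{10}$$

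Averaging over $R$, every bounded statistic $T=T(R,X(\mu))$ satisfies

$$\mathrm E_{\mu+\delta}[T]=\mathrm E_\mu[T\Lambda_\delta].\tag{11}$$

The derivative of $\Lambda_\delta$ is uniformly bounded near $\delta=0$, so we may differentiate (11). This gives $\frac d{d\mu}\mathrm E_\mu T=\mathrm E[TZ]$, where

$$Z=\sum_jw(\nu_j)-\int_0^\mu w(\nu)|\Gamma(\nu)|\,d\nu.$$

The variable $Z$ is the integral of $w$ against the compensated counting process of the jumps. The isometry for such integrals [5] gives

$$\mathrm E[Z\mid R]=0,\qquad \mathrm E[Z^2\mid R]=\mathrm E\Big[\sum_jw(\nu_j)^2\,\Big|\,R\Big]=\int_0^\mu w(\nu)^2\,\mathrm E\big[|\Gamma(\nu)|\,\big|\,R\big]\,d\nu.\tag{12}$$

By the Cauchy–Schwarz inequality,

$$\Big(\frac d{d\mu}\mathrm E_\mu T\Big)^2=\operatorname{Cov}(T,Z)^2\le\operatorname{Var}(T)\int_0^\mu w^2a,$$

which is (3). If the family is nonempty with positive probability, then $a$ is positive and continuous. Taking $w$ proportional to $1/a$ gives (4). ∎

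### A.3 Proof of Theorem 2

Fix $\nu\ge0$ and define

$$\varphi(d)=\Big(1-\frac dk\Big)_+e^{-\nu d},\qquad F=\sum_{d\ge1}\varphi(d)\le\frac{k-1}2.$$

Differentiating (1) and substituting $j=k-d$ gives

$$V'(\nu)=\frac{e^{k\nu}}{kL}\Big(\frac1s+2F\Big).\tag{13}$$

The same function $\varphi$ also determines the conservation.

**Lemma 2.** *Let $I=\{i_1<\dots<i_m\}$ be fixed. Put $d_1=k$, and $d_j=i_j-i_{j-1}$ for $j\ge2$. Then*

$$\mathrm E|\Gamma(\nu)|=ke^{-k\nu}\sum_{j=1}^m\big(1-\varphi(d_j)\big).$$

*Proof.* Assign each site of $\Gamma(\nu)$ to the first surviving selected span that contains it. Suppose $K_{i_j}$ survives. If $j=1$, it is assigned $k$ sites. If $K_{i_{j-1}}$ also survives, it is assigned $\min(d_j,k)$ sites.

If $K_{i_{j-1}}$ does not survive, then no earlier surviving selected span meets $K_{i_j}$. Otherwise $K_{i_{j-1}}$ would lie in the union of two surviving spans. So in this case $K_{i_j}$ is assigned $k$ sites. Therefore

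$$|\Gamma(\nu)|=k\sum_{j\ge1}Y_{i_j}-\sum_{j\ge2}(k-d_j)_+Y_{i_{j-1}}Y_{i_j}.$$

Take expectations, using $\mathrm E[Y_iY_{i+d}]=e^{-(k+d)\nu}$ for $d\le k$, and $\varphi(k)=0$. ∎

**Lemma 3.** *(a) For every integer $d\ge1$,*

$$1-\varphi(d)\le\frac{2d}{d+1+2F}.$$

*(b) If $D$ is geometric on $\{1,2,\dots\}$ with success probability $\eta\in(0,1]$, then*

$$1-\mathrm E\varphi(D)\le\frac1{1+\eta F}.$$

*Proof.* We have $\varphi(0)=1$ and $\varphi(x+y)\le\varphi(x)\varphi(y)$ for $x,y\ge0$. Also, $\varphi$ is convex, as a product of two nonnegative, nonincreasing convex functions.

(a) Put $\beta=1-\varphi(d)$. Convexity gives $\varphi(j)\le1-\beta j/d$ for $1\le j\le d$. Hence

$$F=\sum_{j=1}^d\varphi(j)+\sum_{j\ge1}\varphi(d+j)\le d-\frac{\beta(d+1)}2+(1-\beta)F.$$

Rearranging gives the claim.

(b) Put $G=\mathrm E\varphi(D)<1$, and let $D_1,D_2,\dots$ be independent copies of $D$. Their partial sums visit each positive integer with probability $\eta$. Hence

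$$\eta F=\sum_{j\ge1}\mathrm E\varphi(D_1+\dots+D_j)\le\sum_{j\ge1}G^j=\frac1{1-G}-1.\qquad∎$$

Let $\Sigma$ be the expectation, over $I$, of the sum in Lemma 2. Then $a(\nu)=ke^{-k\nu}\Sigma$. By (13), inequality (5) is equivalent to

$$\Sigma\le\frac{2L}{1/s+2F}.\tag{14}$$

**Selected $k$-mers.** Put $b=1+2F$. The gaps satisfy $\sum_jd_j\le n$, and $d\mapsto2d/(d+b)$ is concave and increasing. Lemma 3(a) and Jensen's inequality give

$$\sum_{j=1}^m\big(1-\varphi(d_j)\big)\le\frac{2mn}{n+bm}.$$

This also holds for $m=0$. The right side is concave and increasing in $m$, and $\mathrm Em\le sL$. Hence

$$\Sigma\le\frac{2}{1/(sL)+b/n}.$$

Finally, $b/n\ge2F/L$ is equivalent to $L\ge2F(k-1)$, which holds because $2F\le k-1$. This proves (14).

The trivial bound $\Sigma\le sL$ also gives $a(\nu)V'(\nu)\le1+2sF\le1+s(k-1)$, as stated in Section 3.3.

**Positioned sketches.** Here $I$ contains each index independently with probability $\eta=2s-s^2$. Let $D$ be geometric with success probability $\eta$. Given $i\in I$, the gap to its predecessor is distributed as $D$, except that there is no predecessor when $D\ge i$. Since $\varphi(D)=0$ for $D\ge k$,

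$$\Sigma=\eta\sum_{i=1}^L\Big(1-\mathrm E\big[\varphi(D)\mathbb 1\{D<i\}\big]\Big)=\eta L\big(1-\mathrm E\varphi(D)\big)+\eta\,\mathrm E[D\varphi(D)].$$

By Lemma 3(b), the first term is at most $L/(1/\eta+F)$. The second is at most $\eta\,\mathrm ED=1$. It is also at most $\eta^2\sum_{d<k}d(1-d/k)\le\eta^2k^2/6$.

Now $1/\eta-1/(2s)=1/(4-2s)\ge1/4$. Using $L\ge4k^2$ and $F\le k/2$, we obtain

$$\frac{L}{1/(2s)+F}-\frac{L}{1/\eta+F}\ge\frac{L/4}{(1/\eta+k/2)^2}\ge\Big(\frac{\eta k}{1+\eta k/2}\Big)^2\ge\min\Big\{1,\frac{\eta^2k^2}4\Big\}.$$

This difference absorbs the second term, which proves (14).

**Conclusion.** In both cases, apply (3) with $w=V'/V(\mu)$. This integrates to $1$ because $V(0)=0$. By (5),

$$J(\mu)\le\frac{2}{V(\mu)^2}\int_0^\mu V'(\nu)\,d\nu=\frac2{V(\mu)}.\qquad∎$$

### A.4 Proofs of Theorems 3 and 4

We apply the usual local asymptotic normality argument [11] to the path likelihood ratio (10), in place of the likelihood of the data.

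*Proof of Theorem 3.* Use the construction of Appendix A.2 with $\mu=\mu_L$ and $w=V'/V(\mu_L)$. Since $LV$ does not depend on $L$, the weight $w$ is bounded uniformly in $L$, and $\delta$ has order $L^{-1/2}$. By (11),

$$d_{\rm TV}(P_{\mu_L},P_{\mu_L+\delta})\le\mathrm E(1-\Lambda_\delta)_+.$$

Given $R$, the law of $\Lambda_\delta$ depends only on the set $I$. Put $u_I=\delta^2\,\mathrm E[Z^2\mid I]$. This is bounded uniformly in $L$ and $I$, because $|\Gamma|\le n$. By (12) and (5),

$$\mathrm E\,u_I\le\frac{2\delta^2}{V(\mu_L)}\longrightarrow2h^2.\tag{15}$$

Let $\Psi(u)=2\Phi(\sqrt u/2)-1$. We claim that

$$\max_I\Big|\mathrm E\big[(1-\Lambda_\delta)_+\,\big|\,I\big]-\Psi(u_I)\Big|\longrightarrow0.\tag{16}$$

By passing to subsequences, it suffices to consider deterministic sets $I=I_L$ for which $u_I$ converges to some $u\ge0$.

Let $W_t=w(\tau_t)$ if $\tau_t\le\mu_L$ and $t\in\Gamma(\tau_t-)$, and let $W_t=0$ otherwise. Then

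$$Z=\sum_{t=1}^n\Big(W_t-\int_0^{\mu_L}w(\nu)\mathbb 1\{t\in\Gamma(\nu)\}\,d\nu\Big),\qquad
\ln\Lambda_\delta=\delta Z-\frac{\delta^2}2\sum_{t=1}^nW_t^2+O(n\delta^3).$$

In both sums, the $t$th term is bounded and depends only on the clocks within distance $k-1$ of $t$. The terms are therefore $(2k-2)$-dependent.

It follows that $\delta Z\Rightarrow N(0,u)$, by the CLT if $u>0$ and by Chebyshev's inequality if $u=0$. By (12), the variable $\delta^2\sum_tW_t^2$ has mean $u_I$, and its variance is $O(n\delta^4)\to0$. Hence $\ln\Lambda_\delta\Rightarrow N(-u/2,u)$.

The function $x\mapsto(1-e^x)_+$ is bounded and continuous, and its mean under this normal law is $\Psi(u)$. This proves (16).

Since $\Psi$ is concave and increasing, (15), (16) and Jensen's inequality give

$$\limsup_{L\to\infty}\mathrm E(1-\Lambda_\delta)_+\le\Psi(2h^2)=2\Phi(h/\sqrt2)-1.\qquad∎$$

*Proof of Theorem 4.* Fix $h>2\rho z_\alpha$ and an integer $M\ge1$, and put $\delta=h\sqrt{V(\mu_0)}$. For $0\le j\le M$, let $p_j$ be the rate with distance $\mu_0+j\delta$, and let $P_j$ be the corresponding law.

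Let $E_j$ be the event that the interval contains $p_j$ and no other $p_i$. These events are disjoint. Consecutive rates differ by $(h/(2z_\alpha)+o(1))\ell_L$, which exceeds the length of the interval with probability tending to one. Hence $P_j(E_j)\ge1-\alpha-o(1)$.

Write $E_{\ge j}=E_j\cup\dots\cup E_M$. Summation by parts gives

$$\sum_{j=0}^MP_j(E_j)=P_0(E_{\ge0})+\sum_{j=1}^M\big(P_j(E_{\ge j})-P_{j-1}(E_{\ge j})\big)\le1+\sum_{j=1}^Md_{\rm TV}(P_{j-1},P_j).$$

By Theorem 3,

$$(M+1)(1-\alpha)\le1+M\big(2\Phi(h/\sqrt2)-1\big).$$

Letting $M\to\infty$ gives $h\ge\sqrt2\,z_\alpha$. This holds for every $h>2\rho z_\alpha$, so $\rho\ge1/\sqrt2$. ∎

The constant $2$ enters these two proofs only through (15). If (5) holds with a constant $\kappa$ instead, they give $\rho\ge\kappa^{-1/2}$.

### A.5 Proof of Theorem 5

Two distinct translates of $Q$ share at most one site, and exactly $k(k-1)$ nonzero shifts share one. At each such shift, the survival indicators have covariance $\theta^2(e^\mu-1)$. The calculation of Appendix A.1 then gives (6).

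For any family as in the theorem, $a(\nu)\le sLke^{-k\nu}$, because each surviving seed covers $k$ sites. Also $a(\nu)\le ne^{-\nu}$, because every site of $\Gamma(\nu)$ is unmutated. Hence

$$a(\nu)V_Q'(\nu)=a(\nu)\frac{e^{k\nu}}{ksL}+a(\nu)\frac{(k-1)e^\nu}{kL}\le1+\frac{(k-1)n}{kL}\le2.$$

The last step is equivalent to $L\ge(k-1)(\lambda-1)$. Applying (3) with $w=V_Q'/V_Q(\mu)$ gives $JV_Q\le2$.

Finally, $V_Q/V\to1$ as $p\to0$. The example of Section 5.1, verified below, therefore shows that the constant cannot be lowered. ∎

### A.6 Proof of Theorem 6

Each estimator below is a smooth function of averages of bounded, stationary, finitely dependent variables. By the CLT and the delta method, it is asymptotically normal along every sequence $p_L=p_0+O(L^{-1/2})$, with variance $V_i(\mu_0)$. In each case $LV_i$ is positive and continuous at $\mu_0$. The Wald interval $\hat\mu\pm z_\alpha\sqrt{V_i(\hat\mu)}$, converted to the $p$ scale, is therefore valid with relative length $\sqrt{V_i/V}$.

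Taking $T$ in (2) to be the sum that drives the estimator gives $J\ge(1+o(1))/V_i$. It remains to compute the three variances.

**Even spacing.** The number of survivors is binomial with parameters $\lfloor L/k\rfloor$ and $\theta$, so $V_1=(e^{k\mu}-1)/(kL)$. With $s=1/k$,

$$\frac V{V_1}=1+\frac2k\sum_{j=1}^{k-1}\frac{e^{j\mu}-1}{e^{k\mu}-1}\longrightarrow2-\frac1k\qquad(\mu\to0).$$

**Positions.** For $k\le i\le L$, let

$$\xi_i=H_iY_i\prod_{d=1}^{k-1}(1-H_{i-d}Y_{i-d}).$$

Put $\gamma=(1-p)(1-s)$. Given $Y_i=1$, we have $Y_{i-d}=1$ exactly when the $d$ sites before $i$ are unmutated. Conditioning on the nearest mutation to the left of $i$ gives

$$g(\mu):=\mathrm E\xi_i=s\theta\left[p\,\frac{1-\gamma^{k-1}}{1-\gamma}+\gamma^{k-1}\right].$$

Fix $p$ and $s$, and let $k\to\infty$. The bracket tends to $p/(1-\gamma)$, and its derivative in $\mu$ stays bounded. Hence $g\sim s\theta p/(1-\gamma)$ and $g'\sim-kg$.

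We have $\xi_i\xi_j=0$ for $0<|i-j|<k$, and $\mathrm E[\xi_i\xi_j]\le\theta^2$ for $|i-j|\ge k$. The sequence is $(2k-2)$-dependent. So the asymptotic variance of $\sum_i\xi_i$ per term is $g+O(k\theta^2)\sim g$.

Let $\tilde\mu$ be the containment estimator and $\bar\xi$ the average of the $\xi_i$. For large $k$ we have $g'(\mu_0)\ne0$, and we take

$$\hat\mu=\tilde\mu+\frac{\bar\xi-g(\tilde\mu)}{g'(\tilde\mu)}.$$

Then $\hat\mu-\mu=(\bar\xi-g(\mu))/g'(\mu)+O_P(1/L)$. As $k\to\infty$,

$$V_2\sim\frac1{k^2gL}\sim\frac{p+s(1-p)}{sp\,k^2\theta L},\qquad V\sim\frac{p+2s(1-p)}{sp\,k^2\theta L},$$

where the second relation follows from (1). This proves (8).

**Unshared hash values.** The two sketch sizes sum to $2sL(1+o_P(1))$. The error $\hat\theta-\theta$ equals $\sum_i\zeta_i$ divided by this sum, where

$$\zeta_i=2(1-\theta)H_iY_i-\theta(H_i+H_i')(1-Y_i).$$

Direct calculation gives

$$\mathrm E[\zeta_i\mid Y]=2s(Y_i-\theta),\qquad\mathrm E\zeta_i^2=2s\theta(1-\theta)(2-\theta+s\theta).$$

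The $\zeta_i$ are independent given $Y$. Their covariances are therefore $O(s^2)$, and vanish at lags of $k$ or more. For fixed $k$ and $p$, as $s\to0$,

$$V_3\sim\frac{(1-\theta)(2-\theta)}{2s\,k^2\theta L},\qquad V\sim\frac{1-\theta}{s\,k^2\theta L}.$$

This proves (9). ∎
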